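# Limits of Classification with Graph-Structured Sparsity: Expanders versus Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sign observations are needed to recover a vector in the weighted graph model when the design matrix may be chosen freely. Let $K$ be the known sample bound for linear regression, and let $r=(s\log d)/K$ be the factor it saves over ordinary $s$-sparsity in dimension $d$. Earlier lower bounds for classification to accuracy $\epsilon$ are of order at most $K+s/\epsilon$. We prove that the worst graph requires $\Theta(s/\epsilon+K\min\{1/\epsilon,\ r/\log 2r\})$ samples. The hard graphs are expanders. On planar graphs of bounded degree $O(K+s/\epsilon)$ samples suffice, so the number of supports does not determine the sample complexity. We also prove that exact recovery of $\pm1$ vectors with $g$ components takes $\Theta(K+\sqrt{sg}\log d)$ samples on the worst graph.

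## 1 Introduction

Prior knowledge about the support of a sparse vector reduces the number of samples needed to estimate it. For linear regression, Baraniuk and others [4] showed that $O(s+\log|\mathbb M|)$ samples suffice when the support comes from a family $\mathbb M$ of sets of size $s$. Hegde and others [16] introduced the weighted graph model, bounded its cardinality and gave a fast recovery algorithm. We write $K$ for the resulting sample bound. Barik, Honorio and Tawarmalani [6] proved lower bounds for this model that cover both regression and classification. Barik and Honorio [5] extended them to an observer who knows the design matrix. These lower bounds come from counting an ensemble, and they are of order at most $K$.

Classification, also called one-bit compressed sensing, has a second cost: accuracy $\epsilon$ requires $\Omega(s/\epsilon)$ samples even when the support is known [17], [1]. For ordinary sparsity a good design pays the two costs separately. Sparse rows locate the support by group testing, and Gaussian rows estimate the coefficients [15], [11]. In this way Flodin and others [11] obtain $O(s\log\frac ds+\frac s\epsilon\log\frac s\epsilon)$ samples for non-universal recovery. More recent lower bounds concern approximately sparse vectors [7] and covering numbers of general priors [21]. Group testing over structured families is studied in [14], [18]. Random walks on expanders are used in [8] to build tests, whereas we use them to build signals.

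This body of work suggests that $K+s/\epsilon$ is the right answer for the weighted graph model. We show that it is not, and we find how far the lower bounds of [6], [5] can be raised. The reason is geometric. To detect a small coefficient cheaply, a row should avoid the large ones. In a planar graph, a random set can contain half of the vertices and still often avoid a given connected cluster. In an expander, a set of density much larger than $1/s$ almost always meets a random cluster of size $s$.

Sections 2 and 3 define the observation model and the graph model. Section 4 contains the results, and Section 5 applies them to particular graphs. Section 6 concludes, and the appendix supplies the remaining proofs.

## 2 Linear Prediction Model

We observe
$$z=\operatorname{sign}(X\bar\beta),\qquad X\in\mathbb R^{n\times d},\tag{1}$$
with $\operatorname{sign}(0)=0$. If only a two-valued sign is available, the rows $x$ and $-x$ together give the three-valued one. The convention therefore affects only constants.

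A *sparsity model* $\mathbb M$ is a nonempty family of $s$-subsets of $[d]$. We write $\mathbb M^\downarrow$ for the family of all subsets of its members. A *scheme* consists of a random matrix $X$ and a decoder. The law of $X$ is arbitrary and may depend on $\mathbb M$, but not on $\bar\beta$. The decoder sees $z$, $X$ and all random choices of the scheme. Conditioning on $X$ will include these choices.

Logarithms are natural, and $\mathbf e_v$ is the $v$-th basis vector. The letters $c,C$ denote positive constants that may change from line to line. Entropy and mutual information are written $\mathbb H$ and $\mathbb I$.

### 2.1 Approximate Recovery

Let $n^*(\mathbb M,\epsilon)$ be the least $n$ for which some scheme satisfies
$$\mathbb P\Big(\big\|\hat\beta-\bar\beta/\|\bar\beta\|\big\|\le\epsilon\Big)\ge\frac23$$
for each nonzero $\bar\beta$ with support in $\mathbb M^\downarrow$.

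### 2.2 Exact Recovery

The noiseless result of [6] uses the ensemble
$$\mathcal F=\{\beta\in\{0,\pm1\}^d:\operatorname{supp}\beta\in\mathbb M\}.$$
Let $n^*_\pm(\mathbb M)$ be the least $n$ for which some scheme satisfies $\mathbb P(\hat\beta=\bar\beta)\ge2/3$ for each $\bar\beta\in\mathcal F$.

## 3 Weighted Graph Model (WGM)

Let $G$ be a graph on $[d]$ with nonnegative integer edge weights. Its *weight-degree* is the largest number of edges of equal weight at one vertex.

**Definition 1** ([16]). The $(G,s,g,B)$-WGM consists of the vertex sets of the forests in $G$ that have $s$ vertices, $g$ components and total weight at most $B$.

Throughout, $\rho$ is an upper bound on the weight-degree, and we impose the following requirements.

- R1. $d$ is even and sufficiently large, and $4\le s\le d^{1/3}$.
- R2. $2\le g\le s/2$, $B\ge s-g$ and $\rho\ge3$, all integers.
- R3. $0<\epsilon\le1/40$.

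**Theorem 1** (Theorem 3 in [16]). *For linear regression with noise vector $e$, a vector in the $(G,s,g,B)$-WGM can be estimated with error $O(\|e\|)$ from $O(s(\log\rho+\log\frac Bs)+g\log\frac dg)$ Gaussian observations.*

Since $O(s\log d)$ observations suffice without any structure, we put
$$K=\min\Big\{s\log\frac{\rho B}{s-g}+g\log d,\ \ s\log d\Big\},\qquad r=\frac{s\log d}{K}.\tag{2}$$
Then $K\ge s$ and $1\le r\le\log d$.

We will use a version of the counting argument of [16]. A forest is *rooted at* $R$ if it contains $R$ and each of its trees has exactly one vertex in $R$.

**Lemma 1.** *For $1\le\ell\le4B$, at most $2^{|R|}(20e\rho B/\ell)^\ell$ forests rooted at $R$ have at most $\ell$ edges and weight at most $B$.*

Take $\ell=s$ and sum over the root sets of size $g$. Together with $|\mathbb M|\le d^s$, this gives $\log|\mathbb M^\downarrow|\le CK$ for every WGM.

## 4 Main Results

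We first prove a lower bound for approximate recovery and show that no model of the same size is harder. We then treat graphs with small separators, and finally exact recovery.

### 4.1 Lower Bound for Every Design

**Theorem 2.** *For all $d,s,g,B,\rho$ satisfying R1 and R2, there is a graph $G$ of weight-degree at most $\rho$ whose $(G,s,g,B)$-WGM satisfies, for all $\epsilon\le1/40$,*
$$n^*(\mathbb M,\epsilon)\ge c\Big(\frac s\epsilon+K\min\Big\{\frac1\epsilon,\ \frac r{\log2r}\Big\}\Big).\tag{3}$$

**Remark 1.** The bound also holds for $z=\operatorname{sign}(X\bar\beta+e)$, with any noise $e$ independent of $\bar\beta$. Indeed, scale $\bar\beta$ to infinity. The noisy observation eventually equals the noiseless one with each zero replaced by $\operatorname{sign}(e_i)$, and a noiseless decoder can simulate that.

*Proof of Theorem 2.* We construct the graph, and then an ensemble in which a few small coefficients are masked by a random connected background. Next we bound the information in an arbitrary row. Fano's inequality finishes the proof.

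**Constructing the graph.** Start with a 3-regular graph $G_0$ on $[d]$ whose lazy random walk has spectral gap at least an absolute constant $\gamma>0$. Such graphs exist for all large even $d$ [12], and their diameter is $O(\log d)$. Give the edges of $G_0$ weight 1. Put $L=\lfloor B/(s-g)\rfloor$. If $\rho L<9$, let $G=G_0$.

Otherwise, add a spanning tree, filled in breadth-first order. Each vertex receives up to $\rho-1$ children through edges of each weight $2,\dots,L$, and up to $\max\{\rho-4,0\}$ children through edges of weight 1. A tree edge parallel to an edge of $G_0$ is omitted. The weight-degree is at most $\rho$, and the tree has arity at least $\rho L/3\ge\sqrt{\rho L}$.

In both cases all weights are at most $L$, and the diameter $D$ of $G$ satisfies
$$D\le\frac{C\log d}{\log\min\{\rho L,d\}}.$$
Any set covered by a forest with at most $s$ vertices and at most $g$ trees belongs to $\mathbb M^\downarrow$. To see this, attach leaves until there are $s$ vertices, and delete edges until there are $g$ trees. The remaining $s-g$ edges weigh at most $B$.

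Set
$$m=\lceil s/2\rceil,\qquad k=\max\{g-1,\ \lfloor s/(2D)\rfloor\}.$$
Then $1\le k\le s/2$, $g\le2k$ and $s/D\le4k$. Since $\rho B/(s-g)\le(\rho L)^2$, we obtain
$$k\log d\ge cK,\qquad\text{equivalently}\qquad s/k\le Cr.\tag{4}$$

**Constructing the ensemble.** Take the following independent random objects:

- a lazy random walk $W_1,\dots,W_m$ on $G_0$, started at a uniform vertex;
- standard normal variables $\xi_1,\dots,\xi_m$;
- uniform vertices $V_1,\dots,V_k$ and uniform signs $\eta_1,\dots,\eta_k$.

Define
$$\bar\beta=b+u,\qquad b=\frac1{\sqrt m}\sum_{t=1}^m\xi_t\mathbf e_{W_t},\qquad u=\frac{40\epsilon}{\sqrt k}\sum_{i=1}^k\eta_i\mathbf e_{V_i}.\tag{5}$$
If $k=g-1$, the support is covered by at most $g$ trees on at most $m+k\le s$ vertices. Otherwise, shortest paths from the $V_i$ to $W_1$, together with the walk, cover it by a connected set of at most $m+kD\le s$ vertices. In either case $\operatorname{supp}\bar\beta\in\mathbb M^\downarrow$.

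We reveal $\mathcal W=(W_t,\xi_t)_{t\le m}$ to the decoder. The property of the walk that we need is a lower-tail form of the expander Chernoff bound [13].

**Lemma 2.** *If $f:[d]\to[0,1]$ has average $\mu$, then*
$$\mathbb P\Big(\sum_{t=1}^mf(W_t)\le\gamma\mu m/4\Big)\le e^{-\gamma\mu m/4}.$$

**Bound on the information in one row.** Let $\psi(p)=p\log(2e/p)$ on $[0,1]$, and let $\psi(p)=\psi(1)$ for $p>1$. This function is nondecreasing, concave and subadditive. A three-valued variable that differs from a fixed value with probability $p$ has entropy at most $\psi(p)$.

Fix any $x\in\mathbb R^d$ and put
$$p=\mathbb P\big(\operatorname{sign}\langle x,b+u\rangle\ne\operatorname{sign}\langle x,b\rangle\ \big|\ \mathcal W\big).$$
Then
$$\mathbb H\big(\operatorname{sign}\langle x,\bar\beta\rangle\mid\mathcal W\big)\le\mathbb E\,\psi(p).\tag{6}$$

The entries of $x$ may have many different scales, so we truncate at a level that depends on the walk. For $1\le j\le m$, let $\lambda_j$ be the $\lceil jd/m\rceil$-th largest of the numbers $|x_v|$. Put
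$$\sigma_j^2=\frac1d\sum_v\min\{x_v^2,\lambda_j^2\},\qquad \Sigma^2=\frac1m\sum_tx_{W_t}^2.$$
If $\lambda_j>0$, the function $\min\{1,x_v^2/\lambda_j^2\}$ has average $\sigma_j^2/\lambda_j^2\ge j/m$. Lemma 2 then gives
$$\mathbb P(\Sigma^2<\gamma\sigma_j^2/4)\le e^{-\gamma j/4}.$$
This also holds when $\lambda_j=0$, because the event is then empty. Let $J$ be the least $j$ with $\Sigma^2\ge\gamma\sigma_j^2/4$, and let $J=m+1$ if there is none. It follows that $\mathbb EJ\le\sum_{j\ge0}e^{-\gamma j/4}\le C$.

Given the walk, $\langle x,b\rangle$ is centered normal with variance $\Sigma^2$. Write it as $\Sigma\zeta$ with $\zeta$ standard normal, taking $\zeta=\xi_1$ if $\Sigma=0$. We claim that
$$p\le\frac{kJ}m+\frac{C\epsilon^2}{\zeta^2}.\tag{7}$$
This is trivial if $J=m+1$, so condition on $\mathcal W$ with $J\le m$. The probability that some $|x_{V_i}|$ exceeds $\lambda_J$ is at most $kJ/m$. Outside that event, $\langle x,u\rangle$ equals
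$$Q=\frac{40\epsilon}{\sqrt k}\sum_i\eta_i\,x_{V_i}\mathbf 1\{|x_{V_i}|\le\lambda_J\},$$
and $\mathbb E[Q^2\mid\mathcal W]\le(40\epsilon)^2\sigma_J^2\le C\epsilon^2\Sigma^2$. If $\Sigma=0$, then $Q=0$. If $\Sigma>0$, adding $Q$ changes the sign only when $|Q|\ge\Sigma|\zeta|$. Chebyshev's inequality now proves (7).

We combine (7) with subadditivity and Jensen's inequality. The normal density is at most 1 and $\int_{\mathbb R}\psi(y^{-2})\,dy$ is finite, so
$$\mathbb E\,\psi(p)\le\psi\Big(\frac{Ck}m\Big)+\int_{\mathbb R}\psi\Big(\frac{C\epsilon^2}{y^2}\Big)dy\le C\Big(\frac ks\log\frac{2s}k+\epsilon\Big).\tag{8}$$

**Applying Fano's inequality.** We use the following list form.

**Lemma 3.** *Let $V_1,\dots,V_k$ be independent uniform vertices, independent of $(X,\mathcal W)$. Let $\Lambda\subseteq[d]$ be a function of $(X,\mathcal W,z)$. Suppose that, with probability at least $1/2$, we have $|\Lambda|\le2s$ and $V_i\in\Lambda$ for at least $k/2$ indices $i$. Then*
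$$\sum_{j=1}^n\mathbb H(z_j\mid X,\mathcal W)\ge ck\log d.$$

Run a scheme of accuracy $\epsilon$ on the ensemble (5). The probability that some $V_i$ coincides with another one or lies on the walk is at most $s^2/d\le d^{-1/3}$. Also $\mathbb E\|\bar\beta\|^2\le2$, so $\mathbb P(\|\bar\beta\|>10)\le1/50$. With probability at least $1/2$, neither event occurs and the scheme succeeds.

In that case $\bar\beta/\|\bar\beta\|$ has magnitude at least $4\epsilon/\sqrt k$ at every $V_i$. Moreover, at most $k/4$ of its coordinates are estimated with error $2\epsilon/\sqrt k$ or more. Hence
$$\Lambda=\{v:|\hat\beta_v|\ge2\epsilon/\sqrt k\}\tag{9}$$
satisfies the hypothesis of Lemma 3. By (6), (8) and (4),
$$n\ge\frac{ck\log d}{\epsilon+\frac ks\log\frac{2s}k}\ge c\min\Big\{\frac K\epsilon,\ \frac{s\log d}{\log2r}\Big\}.$$
Since $s\log d=Kr$, this is the second term of (3). The first term comes from the cell-counting argument of [17], which we restate for our success criterion.

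**Lemma 4.** *Every sparsity model satisfies $n^*(\mathbb M,\epsilon)\ge cs/\epsilon$.*

Averaging the two bounds proves (3). ∎

### 4.2 Matching Upper Bound

The next theorem applies to every WGM, and also to models that do not come from a graph.

**Theorem 3.** *Let $s\le K\le s\log d$ and $r=(s\log d)/K$. Every sparsity model with $\log|\mathbb M|\le C_0K$ satisfies*
$$n^*(\mathbb M,\epsilon)\le C\Big(\frac s\epsilon+K\min\Big\{\frac1\epsilon,\ \frac r{\log2r}\Big\}\Big),$$
*where $C$ depends only on $C_0$.*

**Remark 2.** Taking $r=1$ gives $O(s/\epsilon+s\log d)$ for ordinary sparsity. When $\epsilon\le(\log2r)/r$, the bound (3) is within a factor $O(\log2r)$ of this. So a graph that saves a factor $r$ in regression may save only a factor $O(\log2r)$ in classification.

*Proof of Theorem 3.* As in [15], [11], one block of rows narrows down the support and an independent Gaussian block estimates the vector. Both blocks are fixed before any observation is made. Write $A=\operatorname{supp}\bar\beta$.

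**Estimation from a list.** The following is a consequence of the sharp sample bound for learning halfspaces [20], [3].

**Lemma 5.** *Let $\mathcal L$ be a family of at most $e^\tau$ sets, each of size at most $s$, with $A\in\mathcal L$. Take $\lceil C(s+\tau)/\epsilon\rceil$ standard Gaussian rows independent of $\mathcal L$. With probability at least $0.99$, every unit vector that is supported within a member of $\mathcal L$ and reproduces the observed signs is within $\epsilon$ of $\bar\beta/\|\bar\beta\|$.*

With $\mathcal L=\mathbb M^\downarrow$ we get $n^*\le CK/\epsilon$.

**Finding a short list.** Consider a row with independent Gaussian entries on a set $T$ and zeros elsewhere. Almost surely, its observation is nonzero exactly when $T$ meets $A$. Thus, for any map $h:[d]\to[16s]$, the $16s$ rows given by its fibers reveal $h(A)$.

Use $q=\lceil C_1\log d/\log2r\rceil$ independent uniform maps $h_1,\dots,h_q$. Let $\hat A$ be a smallest member of $\mathbb M^\downarrow$ with $h_i(\hat A)=h_i(A)$ for all $i$. This is the smallest satisfying set rule of group testing [2], restricted to the model.

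**Lemma 6.** *If $C_1$ is large enough in terms of $C_0$, then $|A\setminus\hat A|\le s/\log d$ with probability at least $0.99$.*

Let $\mathcal L$ consist of the sets of size at most $s$ that have at most $s/\log d$ elements outside $\hat A$. Then $|\mathcal L|\le2^s(d+1)^{s/\log d}\le e^{2s}$. By Lemmas 5 and 6,
$$n^*\le16sq+\frac{Cs}\epsilon\le C\Big(\frac{Kr}{\log2r}+\frac s\epsilon\Big).$$
The better of the two schemes proves the theorem. ∎

### 4.3 Graphs with Small Separators

A class of graphs has *strongly sublinear separators* if, for some $\alpha<1$, each $N$-vertex member has a balanced separator of size $O(N^\alpha)$. Examples are planar graphs [19] and subgraphs of grids of fixed dimension. On such graphs the two costs add.

**Theorem 4.** *Let $\mathcal G$ be a subgraph-closed class with bounded degree and strongly sublinear separators. For every $G\in\mathcal G$, with any weights and any budget,*
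$$n^*(\mathbb M,\epsilon)\le C\Big(\frac s\epsilon+g\log d\Big),$$
*where $C$ depends only on $\mathcal G$. This order is optimal whenever all $g$-subsets of $[d]$ lie in $\mathbb M^\downarrow$, in particular when $G$ is connected with unit weights.*

*Proof.* We locate the support at a resolution that depends on $\epsilon$, and leave the rest to Lemma 5.

**Partitioning the graph.** Dvořák [10, Lemma 4] proved that there is $b_0=b_0(\mathcal G)>1$ with the following property. For every $\theta>0$ and $G\in\mathcal G$, there is a random vertex set $Z$ that contains each vertex with probability at most $\theta$, and such that all components of $G-Z$ have at most $b_0^{1/\theta}$ vertices.

Take $\theta=\log b_0/(\epsilon\log d)$. Call the components of $G-Z$ and the single vertices of $Z$ *pieces*. Each piece has at most $d^\epsilon$ vertices.

Let $F$ be a forest of the model that covers $A=\operatorname{supp}\bar\beta$. The expected number of edges of $F$ that touch $Z$ is at most $2\theta s$. After these edges are deleted, each remaining tree lies in one piece. By Markov's inequality, with probability at least $0.9$ the set $A$ meets at most $t=\lceil g+20\theta s\rceil$ pieces. Assume this from now on.

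**Finding the occupied pieces.** Take $\lceil2\log_2d\rceil$ independent uniform maps from the pieces to $[2t]$. Test their fibers as in the proof of Theorem 3. This uses
$$O(t\log d)=O(g\log d+s/\epsilon)$$
rows. Keep a piece if all tests containing it are nonzero. A piece that meets $A$ is kept almost surely, and any other piece is kept with probability at most $d^{-2}$. So, with probability at least $1-1/d$, the union $U$ of the kept pieces satisfies $A\subseteq U$ and $|U|\le sd^\epsilon$.

**Bound on the list.** Let $\mathcal L=\{A'\in\mathbb M^\downarrow:A'\subseteq U\}$. Each member is covered by a forest with at most $s$ vertices that is rooted at a set of at most $g$ vertices of $U$. The number of such root sets is at most
$$(esd^\epsilon/g)^g\le e^sd^{\epsilon g}.$$
Apply Lemma 1 with unit weights, $B=\ell=s$ and $\rho$ equal to the degree bound. Each root set carries at most $C^s$ forests, and each forest has at most $2^s$ vertex subsets. Hence $\log|\mathcal L|\le Cs+\epsilon g\log d$, and Lemma 5 needs $O(s/\epsilon+g\log d)$ rows. The total failure probability is at most $0.11+1/d<1/3$.

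**Optimality.** Take $\bar\beta=\sum_{i\le g}\mathbf e_{V_i}$ with independent uniform $V_i$. These vertices are distinct with probability at least $1-d^{-1/3}$. The set (9) with $k=g$ therefore satisfies the hypothesis of Lemma 3, with $\mathcal W$ constant. This gives $n\log3\ge cg\log d$, and Lemma 4 gives the other term. ∎

### 4.4 Exact Recovery

The ensemble (5) uses coefficients of different sizes. The counting bound also fails to be tight on the $\pm1$ ensemble of [6].

**Theorem 5.** *Every $(G,s,g,B)$-WGM satisfies $n^*_\pm(\mathbb M)\le C(K+\sqrt{sg}\log d)$, and a Gaussian design achieves this. For the graph of Theorem 2,*
$$n^*_\pm(\mathbb M)\ge c\,(K+\sqrt{sg}\log d).$$

*Proof sketch.* For the lower bound, we put random signs on a connected set that contains the walk and add $g-1$ uniform vertices. Expansion and anti-concentration limit the information in any row to $O(\sqrt{g/s})$. The upper bound is a union bound organized by Hamming distance. The appendix gives the complete proof. ∎

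## 5 Specific Examples

### 5.1 Cubic graphs

Take a connected 3-regular graph with unit weights and $B=s-g$. All such graphs on $d$ vertices have the same parameters. They all satisfy $\log|\mathbb M^\downarrow|=\Theta(s+g\log d)=\Theta(K)$, since $|\mathbb M^\downarrow|\ge\max\{2^s,\binom dg\}$. For these parameters the proof of Theorem 2 takes $G=G_0$, so it applies to every cubic expander.

**Corollary 1.** *On connected planar cubic graphs,*
$$n^*(\mathbb M,\epsilon)=\Theta\Big(\frac s\epsilon+g\log d\Big).$$
*On cubic graphs with spectral gap bounded away from zero,*
$$n^*(\mathbb M,\epsilon)=\Theta\Big(\frac s\epsilon+\min\Big\{\frac g\epsilon,\ \frac s{\log(s/g)}\Big\}\log d\Big),\qquad n_\pm^*(\mathbb M)=\Theta\big(s+\sqrt{sg}\log d\big).$$

To obtain the expander formula for $n^*$ from (3), note that $r=\Theta(s/g)$ when $s\le g\log d$. When $s>g\log d$, both expressions are $\Theta(s/\epsilon)$.

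For example, let $g=2$, $s=\lfloor\sqrt{\log d}\rfloor$ and $\epsilon=1/s$. The planar graph needs $\Theta(K)$ samples, while the expander needs $\Theta(K^{3/2}/\log K)$.

### 5.2 Tree and block sparsity

The two examples of [6] fall on the easy side. A binary tree has at most $4^s$ rooted subtrees of size $s$, so Lemmas 4 and 5 give $n^*=\Theta(s/\epsilon)$. Block sparsity with $g$ active blocks is the WGM on a disjoint union of paths with $s/g$ vertices each, with unit weights and $B=s-g$. Every $g$-set lies in $\mathbb M^\downarrow$, so Theorem 4 gives $n^*=\Theta(s/\epsilon+g\log d)$.

## 6 Concluding Remarks

Under R1–R3, we have determined the worst-case sample complexity of noiseless classification in the weighted graph model up to constants, for both approximate and exact recovery. For approximate recovery, the counting bound $K$ can be raised by the factor $\min\{1/\epsilon,\ r/\log2r\}$ and, apart from the term $s/\epsilon$, no further. On bounded-degree graphs with strongly sublinear separators this factor is absent.

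Our upper bounds assume noiseless signs, hold for each fixed signal, and use exhaustive search. We have not obtained efficient decoders with the same guarantees. A formula for the graphs that lie between expanders and graphs with small separators also remains open.

## 7 Appendix

### Proof of Lemma 1

Consider a forest with $j\le\ell$ edges. List its vertices in breadth-first order, ordering roots and siblings by label. The numbers of children form a sequence of $|R|+j$ nonnegative integers with sum $j$, which leaves at most $2^{|R|+2j}$ choices. The edge weights can be chosen in at most $\binom{B+j}j\le\binom{5B}j$ ways. Given its parent and the weight, each child has at most $\rho$ possible identities. Since $\binom{5B}j\rho^j\le\binom{5\rho B}j$, the total is at most
$$2^{|R|}4^\ell\sum_{j\le\ell}\binom{5\rho B}j\le2^{|R|}\Big(\frac{20e\rho B}\ell\Big)^\ell.\qquad∎$$

### Proof of Lemma 2

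Let $P$ be the transition matrix of the lazy walk, and let $\Pi$ be the orthogonal projection onto constant vectors. Then $0\preceq P\preceq(1-\gamma)I+\gamma\Pi$. Put $\Gamma=\operatorname{diag}(e^{-f(v)/2})$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\|\Gamma\Pi\Gamma\|=\tfrac1d\|\Gamma\mathbf 1\|^2\le1-\mu/2,\qquad\text{and so}\qquad\|\Gamma P\Gamma\|\le1-\gamma\mu/2.$$
Therefore
$$\mathbb E\,e^{-\sum_tf(W_t)}=\tfrac1d\mathbf 1^\top\Gamma(\Gamma P\Gamma)^{m-1}\Gamma\mathbf 1\le e^{-\gamma\mu m/2}.$$
Markov's inequality gives the claim. ∎

### Proof of Lemma 3

Write $V=(V_1,\dots,V_k)$. If $V$ and $\Lambda$ were independent, the stated event would have probability at most $2^k(2s/d)^{k/2}=(8s/d)^{k/2}$. Data processing, applied to the indicator of this event, gives
$$\mathbb I(V;\Lambda)\ge\frac k4\log\frac d{8s}-\log2\ge ck\log d,$$
where the last step uses R1. On the other hand,
$$\mathbb I(V;\Lambda)\le\mathbb I(V;z\mid X,\mathcal W)\le\sum_j\mathbb H(z_j\mid X,\mathcal W).\qquad∎$$

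### Proof of Lemma 4

Fix $S\in\mathbb M$, draw $\bar\beta$ uniformly from the unit sphere of $\mathbb R^S$, and condition on $X$. Rows that vanish on $S$ give constant observations. The other rows cut the sphere into at most
$$2\sum_{i\le s-1}\binom{n}i\le2\Big(\frac{e(n+s)}{s-1}\Big)^{s-1}$$
open cells [9], and the decoder is constant on each cell. A ball of radius $\epsilon$ covers a fraction at most $\frac12(2\epsilon)^{s-1}$ of the sphere. Hence
$$\frac23\le\Big(\frac{2e\epsilon(n+s)}{s-1}\Big)^{s-1}.$$
So $n+s\ge(s-1)/(3e\epsilon)$. The claim follows from $s\ge4$ and $\epsilon\le1/40$. ∎

### Proof of Lemma 5

We use the passive learning theorem of Balcan and Long [3], in its Gaussian case (see also [20]). Let $N\ge4$, $\epsilon'<1/4$ and $\delta>0$. Label $C(N+\log(1/\delta))/\epsilon'$ standard Gaussian points in $\mathbb R^N$ by a fixed homogeneous halfspace. Then, with probability at least $1-\delta$, every consistent homogeneous halfspace has misclassification probability at most $\epsilon'$.

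For each $A'\in\mathcal L$, apply this in a coordinate space of dimension $2s$ that contains $\mathbb R^{A\cup A'}$. Take $\epsilon'=\epsilon/\pi$ and $\delta=e^{-\tau}/100$. The misclassification probability is the angle between the normals divided by $\pi$, and the angle bounds the distance between unit vectors. A union bound over $\mathcal L$ completes the proof. ∎

### Proof of Lemma 6

Take $C_1\ge1$. Since $r\le\log d$, we have $q\ge\log d/\log(2\log d)$.

**Collisions inside $A$.** We show that, with probability at least $0.995$, every $E\subseteq A$ of size $\ell>s/\log d$ satisfies
$$\sum_{i=1}^q|h_i(E)\setminus h_i(A\setminus E)|\ge\ell q/2.\tag{10}$$
Expose each $h_i$ on $A\setminus E$, and then on $E$ one element at a time. Each of the $\ell q$ values on $E$ repeats an earlier value of the same map with conditional probability at most $1/16$. So (10) fails with probability at most $2^{\ell q}16^{-\ell q/2}=2^{-\ell q}$. There are at most $\binom s\ell\le(e\log d)^\ell$ sets $E$ of size $\ell$. Finally, $\sum_{\ell\ge1}(2^{-q}e\log d)^\ell\le0.005$ for large $d$.

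**Competing supports.** Condition on values of the maps on $A$ for which (10) holds. Let $A'\in\mathbb M^\downarrow$ satisfy $|A'|\le|A|$, and suppose that $E=A\setminus A'$ has size $\ell>s/\log d$. Then $|A'\setminus A|\le\ell$.

If $h_i(A')=h_i(A)$ for all $i$, then by (10) at least $\ell q/2$ pairs $(v,i)$ with $v\in A'\setminus A$ have $h_i(v)\in h_i(E)$. These events are independent, and each has probability at most $\ell/(16s)$. So $A'$ is consistent with probability at most
$$2^{\ell q}\Big(\frac\ell{16s}\Big)^{\ell q/2}=\exp\Big(-\frac q2\,\ell\log\frac{4s}\ell\Big).\tag{11}$$

Put $\ell_0=\min\{\ell,s/r\}$. Since $K=(s/r)\log d$, the number of such $A'$ is at most
$$\min\{d^{3\ell},e^{(C_0+1)K}\}\le d^{(C_0+3)\ell_0}.$$
The function $y\log(4s/y)$ increases on $(0,s]$, so
$$\ell\log(4s/\ell)\ge\ell_0\log(4s/\ell_0)\ge\ell_0\log2r.$$
For $C_1\ge4(C_0+3)$, half of the exponent in (11) therefore cancels the number of sets $A'$. The other half leaves at most $4^{-\ell q/4}$. The sum of these bounds over $\ell\ge1$ is at most $0.005$ for large $d$.

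The set $A$ itself is consistent, so $|\hat A|\le|A|$, and the lemma follows. ∎

### Proof of Theorem 5

**The term $K$ in the lower bound.** In the graph of Theorem 2, every $k$-set belongs to $\mathbb M^\downarrow$, with $k$ as in (4). Hence
$$|\mathcal F|=2^s|\mathbb M|\ge|\mathbb M^\downarrow|\ge\binom dk\ge e^{cK}.$$
For fixed $X$ the decoder has at most $3^n$ outputs. So $3^n\ge\frac23|\mathcal F|$, which gives $n\ge cK$.

**Constructing the ensemble.** Now let $k=g-1$. Keep $m$, the walk, the $V_i$ and the $\eta_i$ as in (5). By a fixed rule, extend the range of the walk to a set $T$ of $s-k$ vertices that is connected in $G_0$. With independent uniform signs $\xi_v$, put
$$b=\sum_{v\in T}\xi_v\mathbf e_v,\qquad u=\sum_{i=1}^k\eta_i\mathbf e_{V_i},\qquad\bar\beta=b+u.$$
Let $\mathcal W$ consist of the walk and the signs $\xi_v$.

With probability at least $1-s^2/d$, the $V_i$ are distinct and lie outside $T$. In that case $\bar\beta\in\mathcal F$. So, for any exact recovery scheme, Lemma 3 applies with $\Lambda=\operatorname{supp}\hat\beta$. Define $p$ as in (6). It suffices to prove, for every row $x\ne0$, that
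$$\mathbb E\,\psi(p)\le C\sqrt{k/m}.\tag{12}$$
Indeed, Lemma 3 then gives $n\ge c\sqrt{km}\log d\ge c\sqrt{sg}\log d$.

**Bound on the information in one row.** For $\lambda>0$, let $f_\lambda(v)=\min\{1,x_v^2/\lambda^2\}$, and let $\nu(\lambda)$ be its average. Let $\nu(0)$ be the fraction of nonzero entries of $x$. The function $\nu$ is continuous, nonincreasing, constant near 0, and tends to 0 at infinity.

Write $Y=|\langle x,b\rangle|$. If $Y>0$, a change of sign requires $|\langle x,u\rangle|\ge Y$. Use a union bound for the terms with $|x_{V_i}|>Y$, and Chebyshev's inequality for the sum of the other terms. This gives
$$p\le k\,\nu(Y).\tag{13}$$
If $Y=0$, the union bound alone gives (13).

The Kolmogorov–Rogozin inequality [22], applied to a sum with independent uniform signs, states that
$$\mathbb P(Y\le\lambda\mid W_1,\dots,W_m)\le C\Big(\sum_{v\in T}f_\lambda(v)\Big)^{-1/2}.$$
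Let $N_v$ be the number of visits of the walk to $v$. Put $R_1=\sum_vN_vf_\lambda(v)$ and $R_2=\sum_vN_v^2f_\lambda(v)$. By Cauchy–Schwarz, $R_1^2\le R_2\sum_{v\in T}f_\lambda(v)$.

The return probability of the walk after $j$ steps is at most $(1-\gamma)^j+1/d$. Therefore
$$\mathbb ER_2\le m\nu(\lambda)\Big(\frac2\gamma+\frac md\Big)\le Cm\nu(\lambda).$$
We split according to whether $R_1\le\gamma m\nu(\lambda)/4$ and use Lemma 2:
$$\mathbb P(Y\le\lambda)\le e^{-\gamma m\nu(\lambda)/4}+\frac{C\,\mathbb E\sqrt{R_2}}{m\nu(\lambda)}\le\frac C{\sqrt{m\nu(\lambda)}}.$$

For $0<y\le k\nu(0)$, apply this to the largest $\lambda$ with $k\nu(\lambda)\ge y$. By (13),
$$\mathbb P(p\ge y)\le C\sqrt{k/(my)}.$$
For larger $y$ this probability is zero. Since $\psi'(y)=\log(2/y)$ on $(0,1)$,
$$\mathbb E\,\psi(p)\le C\sqrt{\frac km}\int_0^1\frac{\log(2/y)}{\sqrt y}\,dy.$$
The integral is finite, which proves (12).

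**Upper bound.** Let $G$ be any graph of weight-degree at most $\rho$, and fix $\bar\beta\in\mathcal F$ with support $S$. For $1\le\ell\le2s$, let $M_\ell$ count the vectors $\beta'\in\mathcal F$ that differ from $\bar\beta$ in exactly $\ell$ coordinates.

Take such a $\beta'$, with support $S'$ and forest $F'$. Each component of $F'-S$ is either a whole tree of $F'$ or is joined to $S$ by an edge of $F'$. Keep one joining edge for each component of the second kind. The result is a forest of weight at most $B$ whose vertices outside $S$ are exactly $S'\setminus S$. It has at most $\ell$ edges and at most $\ell$ trees. Each tree has at most one vertex in $S$, and at most $\min\{g,\ell\}$ trees have none. Root each tree at its vertex in $S$ if it has one, and arbitrarily otherwise.

The vector $\beta'$ is determined by the following data:

- the changed coordinates in $S$ and the roots in $S$, with at most $(2es/\ell)^\ell$ choices each;
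- the roots outside $S$, with at most $(d+1)^{\min\{g,\ell\}}$ choices;
- the forest, with at most $2^\ell(20e\rho B/\ell)^\ell$ choices by Lemma 1;
- the new values, with at most $2^\ell$ choices.

Since $s\le\rho B$, this gives
$$\log M_\ell\le3\ell\log(C\rho B/\ell)+2\min\{g,\ell\}\log d.$$
Trivially we also have $\log M_\ell\le\ell\log2d$. Now use $\sqrt{s\ell}\log(2s/\ell)\le Cs$ and $\sqrt{s/\ell}\,\min\{g,\ell\}\le\sqrt{sg}$. The two bounds on $M_\ell$ yield
$$\sqrt{s/\ell}\,\log M_\ell\le C(K+\sqrt{sg}\log d).$$

The angle between $\beta'$ and $\bar\beta$ is at least $\sqrt{\ell/s}$. So $n$ Gaussian rows give both vectors the same signs with probability at most $\exp(-n\sqrt{\ell/s}/\pi)$. Take $n\ge C'(K+\sqrt{sg}\log d)$ with $C'$ large, so that in particular $n\ge C's$. The probability that some $\beta'\ne\bar\beta$ in $\mathcal F$ is consistent is then at most
$$\sum_{\ell=1}^{2s}\exp\Big(-\frac n{2\pi}\sqrt{\frac\ell s}\Big)\le\sum_{\ell\ge1}e^{-C'\ell/9}\le\frac13.$$
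The decoder outputs any consistent member of $\mathcal F$. ∎
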